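# Path Length of a Stratified Population on a Network: Polynomial under Global Coordination, Exponential in the Worst Case under Selfish or Nodal Revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal and Tallapragada introduced three dynamics for a stratified population on a network: selfish revision (SSD), nodal coordination (NBRD) and global coordination (NRPM). We ask how far the population travels before it settles. For a unit population on any connected network with $n$ nodes and any twice continuously differentiable, strictly concave payoffs, we show that every NRPM trajectory has $\ell_1$ length $O(n^3\log n)$. No polynomial bound holds for the other two dynamics. For each odd $n\ge3$, we construct a tree, smooth but very ill-conditioned payoffs, and an initial state from which both SSD and NBRD travel a distance of at least $2^{(n-1)/2}-1$. In this example, all three dynamics converge to the same unique Nash equilibrium.

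## I. Introduction

The steady state of a population says where the agents end up, but not how much they move on the way. If the nodes of the network are physical locations, this movement has a cost. Mandal and Tallapragada [1], [2] study three dynamics with increasing coordination: *stratified Smith dynamics* (SSD), *nodal best response dynamics* (NBRD) and *network restricted payoff maximization* (NRPM). Their examples in [2] show that more coordination need not give a better steady state social utility. In this paper, we ask whether coordination limits the total movement of the population, whatever the payoffs may be.

### A. Literature Survey

Population games are treated in [3], and versions in which a graph restricts the revisions in [4]. Reference [1] proves that the three dynamics approach the set of Nash equilibria, and [2] bounds their steady state social utility. We know of no published bound on the length of their trajectories.

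Length bounds are classical for steepest descent curves of quasi-convex functions [5], and [6] studies how such bounds depend on dimension and conditioning. These results concern Euclidean gradient curves and do not cover the present dynamics. In a singleton congestion game with $N$ players and $n$ resources, there are at most $nN^2$ improving moves [7]. The resulting bound per player diverges for a continuum of agents. In the water transport problem [8], [9], a controller chooses the exchanges between tanks. Here, the payoffs and the initial state determine the whole trajectory.

We borrow three ideas. These are the $\ell_1$ contraction of monotone, mass preserving systems [10], [11], the decomposition of an optimal allocation into level sets [12], and the use of the widths of the remaining part of a curve to bound its length [5].

### B. Contribution

We show that NRPM has path length at most $16n^3(8+\log_2 n)$ for a unit population, on every connected graph and for all payoffs allowed in [1], [2]. In the same class of payoffs, we show that the largest path length of SSD and of NBRD, over networks with an odd number $n\ge3$ of nodes, lies between $2^{(n-1)/2}-1$ and $2^{n+1}$. Thus, coordination within nodes does not remove the exponential worst case, but coordination across the population does.

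The lower bound holds even though SSD and NBRD are autonomous and never increase the $\ell_1$ distance between two solutions. We obtain it by encoding a long schedule of exchanges in the payoffs of nearly empty nodes.

### C. Organization

Section II recalls the model and states the problem. Section III treats NRPM, and Section IV treats SSD and NBRD. Section V concludes. All proofs are in the appendices.

### D. Notation and Definitions

We write $[y]_+:=\max\{y,0\}$. For a vector $x$ and a set of nodes $S$, we write $x(S):=\sum_{i\in S}x_i$. The Lebesgue measure of $Y\subseteq\mathbb R$ is $|Y|$, and $\mathbf 1\{\cdot\}$ is an indicator. We often use the fact that, for a Lipschitz function $f$ of time, $[f]_+$ has derivative $\dot f\,\mathbf 1\{f>0\}$ almost everywhere.

## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes. Let $\mathcal N^i$ be the set of neighbors of $i$, and let $\overline{\mathcal N}^i:=\mathcal N^i\cup\{i\}$. A *state* is a vector $x\ge0$ with $x(\mathcal V)=1$. Node $i$ has cumulative payoff $p_i$ and payoff density $u_i:=p_i'$. As in [1], [2], we assume the following throughout.

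**(A1)** Each $p_i:[0,1]\to\mathbb R$ is twice continuously differentiable and strictly concave.

The social utility is $U(x):=\sum_i[p_i(x_i)-p_i(0)]$. We view each node as a vessel and define
$$h_i:=-u_i,\qquad g_i(c):=\big|\{y\in[0,1]: h_i(y)\le c\}\big|.$$
We call $\ell_i:=h_i(x_i)$ the *level* of node $i$, so agents prefer lower levels. The function $g_i$ gives the content of the node at a given level. It is continuous and nondecreasing, and $g_i(h_i(y))=y$.

SSD and NBRD have the form $\dot x_i=\sum_{j\in\mathcal N^i}(\delta_{ji}-\delta_{ij})$. The three dynamics are as follows.

(a) *SSD.* Each agent moves at a rate equal to its own gain:
$$\delta_{ij}=\int_0^{x_i}[h_i(y)-\ell_j]_+\,dy. \tag{1}$$

(b) *NBRD.* The agents of node $i$ jointly choose their best reallocation over $\overline{\mathcal N}^i$, assuming that all other agents stay. By the optimality conditions in [1, Lemma 5.1],
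$$\delta_{ij}=[g_j(\eta_i)-x_j]_+,\qquad g_i(\eta_i)+\sum_{j\in\mathcal N^i}[g_j(\eta_i)-x_j]_+=x_i. \tag{2}$$
We take $\eta_i$ to be the smallest solution that is at least $\min_k h_k(0)$.

(c) *NRPM.* Each node $k$ splits $x_k$ into parts $d_{kj}\ge0$, $j\in\overline{\mathcal N}^k$. The parts are chosen jointly to maximize $U(z)$, where $z_j:=\sum_k d_{kj}$. The optimal $z=z(x)$ is unique, and
$$\dot x=z(x)-x. \tag{3}$$

**Theorem 2.1** *(Solutions and convergence [1], [2]).* From every state, each of the three dynamics has a unique solution for all $t\ge0$. It approaches the set of Nash equilibria, which are the states with $\ell_i\le\ell_j$ whenever $x_i>0$ and $j\in\mathcal N^i$. If all the numbers $u_i(0)$ are equal, the Nash equilibrium is unique. •

The last assertion is a special case of the result on quasi-concave hills in [2].

### A. Problem Setup

We define the *path length* of a trajectory as
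$$\mathcal L:=\int_0^\infty\|\dot x(t)\|_1\,dt,$$
and seek bounds on $\mathcal L$ that depend only on $n$.

**Remark 2.2** *(Path length and number of revisions).* An acyclic flow decomposes into paths with at most $n-1$ arcs. Hence, if the flow is acyclic at each instant, the mean number of revisions per agent lies between $\mathcal L/2$ and $(n-1)\mathcal L/2$. The flows of SSD and NBRD are acyclic because they lead to strictly lower levels. Those of NRPM can be chosen acyclic, because cancelling a cycle leaves $z$ unchanged. •

## III. Path Length under Global Coordination

In this section, $x$ follows NRPM and $z=z(x)$. Define the *surplus* $r_i:=[x_i-z_i]_+$ and the *deficit* $q_i:=[z_i-x_i]_+$, and let
$$\sigma:=r(\mathcal V)=q(\mathcal V)=\tfrac12\|\dot x\|_1\le1.$$

**Definition 3.1** *(Lakes, feeders and outlets).* A *lake* is a maximal set $\Lambda$ of nodes with a common value of $h_i(z_i)$, called the level of the lake. It need not be connected. A node $k$ is a *feeder* of the lowest lake that meets $\overline{\mathcal N}^k$. We denote the set of feeders of $\Lambda$ by $R_\Lambda$. The nodes of $O_\Lambda:=\Lambda\setminus R_\Lambda$ are its *outlets*. •

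The sets $R_\Lambda$ partition $\mathcal V$.

**Lemma 3.2** *(Balance of a lake).* Every lake satisfies $z(\Lambda)=x(R_\Lambda)$. Every outlet $j$ satisfies $x_j\le\sigma$ and $z_j\le2\sigma$. Moreover, $z$ is Lipschitz in time and, for almost every $t$, every lake satisfies
$$\sum_{i\in\Lambda}[-\dot z_i]_+=r(R_\Lambda)-\min\{r(R_\Lambda),q(R_\Lambda)\}. \tag{4}$$
•

No feeder of a lake belongs to a lower lake. Hence (4) lets surplus disappear or move down, but never up. The next lemma makes this quantitative.

**Lemma 3.3** *(Decay and descent of the surplus).* For almost every $t$,
$$\dot\sigma\le-\sum_\Lambda\min\{r(R_\Lambda),q(R_\Lambda)\}. \tag{5}$$
Further, for every node $i$, every $T\ge0$ and every finite union $Y$ of bounded intervals,
$$\int_T^\infty r_i^2\,\mathbf 1\{[z_i,x_i]\subseteq Y\}\,dt\le\sigma(T)\,|Y|. \tag{6}$$
•

With $Y=[0,1]$, inequality (6) bounds the distance covered while the speed halves. However, the speed may halve infinitely often. To sum over the halvings, we use the outlets. If $\sigma$ is not decaying quickly, the surplus lies in outlets, or in lakes with an outlet whose content is comparable to $\sigma$. At any given level, the latter is possible for only $O(n\log n)$ halvings.

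**Theorem 3.4** *(Polynomial path length of NRPM).* For every connected graph, all payoffs satisfying (A1) and every initial state, NRPM satisfies
$$\mathcal L\le16\,n^3(8+\log_2n).$$
•

The proofs for this section are in Appendix A.

## IV. Path Length under Selfish and Nodal Revision

We treat SSD and NBRD together, using three properties that they share.

**Lemma 4.1** *(Common properties of SSD and NBRD).*

- **(P1)** $\delta_{ij}\le\max\{1,\ell_i-\ell_j\}\,[x_i-g_i(\ell_j)]_+$. In particular, $\delta_{ij}>0$ only if $x_i>0$ and $\ell_i>\ell_j$.
- **(P2)** Let $j\in\mathcal N^i$, $c'<c$ and $\mu>0$. If $x_i-g_i(c)\ge\mu$ and $g_j(c')-x_j\ge\mu$, then the total outflow from $i$ is at least $\mu\min\{1,c-c'\}$.
- **(P3)** The $\ell_1$ distance between two solutions is nonincreasing, and so is the speed $\|\dot x(t)\|_1$. •

**Lemma 4.2** *(Finite path length).* Under SSD and NBRD, $\sum_i[x_i-g_i(c)]_+$ is nonincreasing for every $c$. Moreover, $\mathcal L\le2^{n+1}$, and $\|\dot x(t)\|_1\le2^{n+1}/t$ for $t>0$. •

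**Remark 4.3** *(Existence of a steady state).* A trajectory of finite length converges. Hence, by Theorems 2.1 and 3.4 and Lemma 4.2, every trajectory of each of the three dynamics converges to a single Nash equilibrium, even if the equilibria form a continuum. •

For the lower bound, we first build a long trajectory in an idealized model. We then choose payoffs that make SSD and NBRD follow it.

### A. Long Programs in an Idealized Model

Let $\mathcal T_K$ be the tree with a *hub* $0$, *valves* $1',\dots,K'$ and *tanks* $1,\dots,K$, whose edges are $\{0,i'\}$ and $\{i',i\}$. It has $n=2K+1$ nodes. The hub and the tanks have *widths* $w_i>0$ and level functions $h_i(y)=y/w_i$. The *mean level* of a set of these nodes is their average level, weighted by width.

In the idealized model, a valve holds no mass. It has finitely many *gates* and conducts only when a gate lies between the levels of the hub and the tank.

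**Definition 4.4** *(Configuration).* A *configuration* consists of levels $\lambda\in(0,1)^{K+1}$ with $\sum_iw_i\lambda_i=1$, and a finite set of gates $\mathcal C_i\subset(0,1)$ for each tank $i$. We require that $\lambda_0$ is not a gate, and that no element of $\mathcal C_i$ lies strictly between $\lambda_0$ and $\lambda_i$.

If $s\in(0,1)$ is not a gate, $\underline c_i(s)$ and $\overline c_i(s)$ denote the nearest elements of $\mathcal C_i\cup\{0,1\}$ below and above $s$. •

**Definition 4.5** *(Strokes and programs).* An *up-stroke* has a tank $P$ as its *driver*, and a *target* $b\in(\lambda_0,1)$ that is not a gate. It sets
$$\lambda_0^+=b,\qquad \lambda_i^+=\max\{\lambda_i,\underline c_i(b)\}\quad\text{for tanks } i\ne P,$$
and determines $\lambda_P^+$ by conservation of mass. The stroke is allowed only if $\lambda_P^+>b$, and it adds the gate $\lambda_P^+$ to $\mathcal C_P$. A *down-stroke* is defined in the same way, with the order of levels reversed.

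A *program* is a finite sequence of strokes. Its *variation* is the sum of $|\lambda_0^+-\lambda_0|$ over the strokes. •

In an up-stroke, the driver drains to its new gate. The hub rises, and each other tank fills to the last of its gates that the hub passes. Since $\lambda_0<b<\lambda_P^+<\lambda_P$, the result is again a configuration.

Let $W_k:=w_0+\dots+w_k$, and define
$$G_0:=1,\qquad G_k:=G_{k-1}\Big(1+\frac{2w_k}{W_{k-1}}\Big).$$

**Lemma 4.6** *(Sweeps with large variation).* Let $0\le k<P\le K$, $a<b$ and $\zeta>0$. Suppose that a configuration satisfies:

- **(H1)** $\lambda_0,\dots,\lambda_k\le a$;
- **(H2)** the mean level of $\{0,\dots,k,P\}$ exceeds $b$;
- **(H3)** no tank $i>k$ has a gate in $[\lambda_0,b)$.

Then there is a program, called an *upward $k$-sweep* from $a$ to $b$ with driver $P$ and tolerance $\zeta$, such that:

- **(C1)** tank $P$ changes only by driving up-strokes, and no other tank $i>k$ changes its level or its gates;
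- **(C2)** at the end, $\lambda_0,\dots,\lambda_k\in(b-\zeta,b)$;
- **(C3)** the variation is at least $G_k(b-a)-\zeta$.

The statement with the order of levels reversed also holds, and gives *downward $k$-sweeps*. •

The idea is to use nodes $0,\dots,k-1$ as a small bucket, which is repeatedly filled from $P$ and emptied into tank $k$. Mass bound for tank $k$ then takes part in two $(k-1)$-sweeps. Gates are never removed, so the bucket has to work inside a gap between the existing gates of tank $k$.

### B. Realization by Payoff Functions

Fix a program of $M$ strokes that starts with no gates. Let $\lambda^0,\dots,\lambda^M$ be its level vectors, and let stroke $m$ add the gate $c_m$ to tank $P_m$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,-1]$, equals $1$ on $[1,\infty)$, and has $\chi(0)=1/2$. For small $\epsilon>0$, let the level function $h_{i'}$ of valve $i'$ be the inverse of
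$$c\ \mapsto\ \epsilon^{2M+2}c+\sum_{m:\,P_m=i}\epsilon^{2m}\,\chi\Big(\frac{c-c_m}{\epsilon}\Big),\qquad c\ge0. \tag{7}$$
This map is smooth and unbounded, has a positive derivative, and vanishes at $0$. Hence the payoffs $p_j(y):=-\int_0^yh_j$ are smooth, satisfy (A1), and have $u_j(0)=0$ at every node.

All gates are now present from the start. However, gate $m$ carries a flow only of order $\epsilon^{2m}$, so the gates take effect one after another.

**Lemma 4.7** *(SSD and NBRD execute the program).* Start with empty valves and $x_i(0)=w_i\lambda_i^0$ for $0\le i\le K$. Let $t_0:=0$ and $t_m:=\epsilon^{-2m-1}$ for $m\ge1$. Under both SSD and NBRD,
$$\lim_{\epsilon\to0}\ell_i(t_m)=\lambda_i^m\qquad(0\le i\le K,\ 0\le m\le M).$$
•

**Theorem 4.8** *(Exponential path length of SSD and NBRD).* For every $K\ge1$, there are smooth payoffs on $\mathcal T_K$ satisfying (A1), and an initial state, for which both SSD and NBRD have
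$$\mathcal L\ge2^K-1=2^{(n-1)/2}-1.$$
The payoffs of the hub and the tanks are quadratic, and the Nash equilibrium is unique. •

The proofs for this section are in Appendix B.

**Remark 4.9** *(The role of coordination).* In this example, the three dynamics have the same initial state and the same steady state, and Theorem 3.4 still applies to NRPM. The difference comes from (P1). Under SSD and NBRD, only the agents of a valve who gain by leaving can move. Under NRPM, a valve may pass on its whole content while it is being refilled. •

## V. Conclusion

We showed that, over all payoffs satisfying (A1), the worst-case path length is polynomial in the number of nodes for NRPM and exponential for SSD and NBRD.

We do not claim that the exponent in Theorem 3.4 or the base in Theorem 4.8 is optimal. The valve payoffs in (7) involve many widely separated scales, so the lower bound makes no claim about well-conditioned payoffs. It remains open whether SSD and NBRD have polynomial path length when every payoff is quadratic.

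## Appendix A: Proofs of Results on Global Coordination

### 1) Proof of Lemma 3.2

Let $d$ be optimal. If $d_{kj}>0$, then $j$ minimizes $h_j(z_j)$ over $\overline{\mathcal N}^k$, since otherwise redirecting a small part of $d_{kj}$ would increase $U$. Thus each node sends all its mass to the lake that it feeds, and $z(\Lambda)=x(R_\Lambda)$.

For $S\subseteq\mathcal V$, let $S^\circ:=\{k:\overline{\mathcal N}^k\subseteq S\}$. In every state,
$$z(S)\ge x(S^\circ). \tag{8}$$
Call $S$ an *upper set* if it is the union of all lakes at or above some level. Then $S^\circ$ is the union of their feeder sets, and (8) is an equality.

Let $j$ be an outlet of $\Lambda$, and let $S$ be the upper set whose lowest lake is $\Lambda$. Then $j\in S\setminus S^\circ$. Hence $x_j\le x(S)-z(S)\le\sigma$, and $z_j\le x_j+q_j\le2\sigma$.

Next, let $\tilde x$ be another state, with optimizer $(\tilde z,\tilde d)$. Let $B:=\{j:z_j>\tilde z_j\}$, and let $A$ be the set of $k$ such that $d_{kj}>0$ for some $j\in B$. For such $k$ and $j$, if $\tilde d_{kl}>0$ then
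$$h_l(\tilde z_l)\le h_j(\tilde z_j)<h_j(z_j)\le h_l(z_l),$$
so $l\in B$. Therefore $\tilde z(B)\ge\tilde x(A)$, while $z(B)\le x(A)$. It follows that $\|z-\tilde z\|_1\le\|x-\tilde x\|_1$, and $z$ is Lipschitz in time.

For each pair $i,j$, the set of times at which $h_i(z_i)=h_j(z_j)$ has at most countably many isolated points. Let $t>0$ be none of these points, and let $z$ be differentiable at $t$. If $i$ and $j$ share a lake at time $t$, their increments have the same sign along a sequence of times tending to $t$. Hence $\dot z_i\dot z_j\ge0$.

If $S$ is an upper set at time $t$, then $z(S)-x(S^\circ)$ has a minimum at $t$, by (8). Thus $\dot z(S)=\dot x(S^\circ)$. Subtracting this identity for consecutive upper sets gives
$$\dot z(\Lambda)=\dot x(R_\Lambda)=q(R_\Lambda)-r(R_\Lambda).$$
As the derivatives within $\Lambda$ do not have opposite signs, $\sum_{i\in\Lambda}[-\dot z_i]_+=[r(R_\Lambda)-q(R_\Lambda)]_+$. This is (4). ∎

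### 2) Proof of Lemma 3.3

Almost everywhere,
$$\dot\sigma=\sum_{i:\,r_i>0}(-r_i-\dot z_i)\le-\sigma+\sum_i[-\dot z_i]_+.$$
Summing (4) over the lakes gives (5).

Now fix a level $c$, and consider the surplus above that level,
$$\nu_c:=\sum_j\big[x_j-\max\{z_j,g_j(c)\}\big]_+\in[0,\sigma].$$
Let $A$ be the set of nodes whose term is positive, and let $S:=\{j:h_j(z_j)>c\}$. If $z_j>g_j(c)$, then $j\in S$. Hence, by (4), almost everywhere,
$$\dot\nu_c\le-r(A)+\sum_{j\in S}[-\dot z_j]_+\le-r(A)+r(S^\circ)\le-r(A)+r(S).$$
Every $j\in S$ has $z_j\ge g_j(c)$, and so belongs to $A$ if $r_j>0$. Therefore
$$\dot\nu_c\le-r(A\setminus S).$$

Take $c=h_i(y)$ with $y\in[0,1]$. Whenever $z_i\le y<x_i$, we have $i\in A\setminus S$. Thus
$$\int_T^\infty r_i\,\mathbf 1\{z_i\le y<x_i\}\,dt\le\nu_c(T)\le\sigma(T).$$
Integrating over $y\in Y\cap[0,1]$ gives (6). ∎

### 3) Proof of Theorem 3.4

For $s\in\{1,\frac12,\frac14,\dots\}$, let $E_s:=\{t:s/2<\sigma(t)\le s\}$. By (5), this is an interval. Define
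$$C_{j,s}:=\Big\{c:\frac{s}{4n}\le g_j(c)\le2s\Big\},\qquad Y_{i,s}:=[0,s]\cup\bigcup_{j\in\mathcal V}\big(g_i(C_{j,s})+[0,s]\big).$$
Each $C_{j,s}$ is an interval. For fixed $j$, a level $c$ belongs to $C_{j,s}$ for at most $4+\log_2n$ values of $s$. The length of $g_i(C_{j,s})$ is the measure of $C_{j,s}$ under the Stieltjes measure $dg_i$, which has total mass one. Hence
$$\sum_s|Y_{i,s}|\le2(n+1)+n(4+\log_2n)\le n(7+\log_2n). \tag{9}$$

Fix $t\in E_s$ at which (5) holds. Call a lake *open* if it has an outlet $j$ with $z_j\ge s/(4n)$. Call a node *critical* if it is an outlet or belongs to an open lake.

We claim that a critical node $i$ with $r_i>0$ has $[z_i,x_i]\subseteq Y_{i,s}$. If $i$ is an outlet, then $x_i\le s$ by Lemma 3.2. Otherwise, let $c$ be the level of its lake, and let $j$ be an outlet that makes the lake open. Then $g_j(c)=z_j\in[s/(4n),2s]$, so $z_i=g_i(c)\in g_i(C_{j,s})$. Since $x_i\le z_i+s$, the claim follows.

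The remaining nodes form the sets $B_\Lambda:=\Lambda\cap R_\Lambda$ of the lakes that are not open. For such a lake,
$$q(B_\Lambda)-r(B_\Lambda)=z(\Lambda)-z(O_\Lambda)-x(B_\Lambda)\ge-z(O_\Lambda),$$
because $z(\Lambda)=x(R_\Lambda)\ge x(B_\Lambda)$. Consequently,
$$\min\{r(R_\Lambda),q(R_\Lambda)\}\ge r(B_\Lambda)-z(O_\Lambda).$$
The terms $z(O_\Lambda)$ of these lakes sum to at most $s/4$. By (5), the total surplus of the noncritical nodes is therefore at most $-\dot\sigma+s/4$.

For the critical nodes, we use $r_i\le s/(8n)+2nr_i^2/s$. Adding the two contributions,
$$\sigma\le-\dot\sigma+\frac{3s}{8}+\frac{2n}{s}\sum_ir_i^2\,\mathbf 1\{[z_i,x_i]\subseteq Y_{i,s}\}.$$
On $E_s$ we have $3s/8\le3\sigma/4$. Integrate over $E_s$, apply (6) at its left endpoint, where $\sigma\le s$, and sum over $s$. With (9), this gives
$$\frac14\int_0^\infty\sigma\,dt\le1+2n\sum_i\sum_s|Y_{i,s}|\le1+2n^3(7+\log_2n).$$
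The theorem follows, since $\mathcal L=2\int_0^\infty\sigma\,dt$. ∎

## Appendix B: Proofs of Results on Selfish and Nodal Revision

### 1) Proof of Lemma 4.1

For SSD, the integrand in (1) is at most $[\ell_i-\ell_j]_+$ and vanishes for $0<y\le g_i(\ell_j)$. This gives (P1). Under the hypotheses of (P2), the integrand is at least $c-c'$ on an interval of length $\mu$, which gives (P2).

For NBRD, $\delta_{ij}>0$ implies $\eta_i>\ell_j$. Then $\delta_{ij}\le x_i-g_i(\eta_i)\le x_i-g_i(\ell_j)$, which gives (P1). In (P2), if $\eta_i\le c$, the total outflow $x_i-g_i(\eta_i)$ is at least $\mu$. If $\eta_i>c$, then $\delta_{ij}\ge\mu$.

For (P3), we use the contraction argument of [10], [11]. Let $F$ be the vector field, defined by the same formulas on $\{x\ge0:x(\mathcal V)\le1\}$. Its components sum to zero, and $F_j$ is nondecreasing in $x_k$ for $k\ne j$. For SSD, this follows from (1). For NBRD, each $\eta_i$ is nondecreasing in every coordinate, and
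$$F_j=g_j(\eta_j)-x_j+\sum_{i\in\mathcal N^j}[g_j(\eta_i)-x_j]_+.$$

Given two solutions $x$ and $y$, let $B:=\{i:x_i>y_i\}$, and let $v$ be their coordinatewise minimum. As $v$ agrees with $x$ outside $B$ and with $y$ on $B$,
$$\sum_{i\in B}F_i(x)\le\sum_{i\in B}F_i(v)\le\sum_{i\in B}F_i(y).$$
Hence $\|x-y\|_1=2\sum_i[x_i-y_i]_+$ is nonincreasing. To obtain the claim about the speed, take $y(t)=x(t+s)$, divide by $s$, and let $s\to0$. ∎

### 2) Proof of Lemma 4.2

By (P1), no flow enters the set $\{i:x_i>g_i(c)\}$ from outside. Hence $\Phi_c:=\sum_i[x_i-g_i(c)]_+$ is nonincreasing.

Say that a nonempty proper subset $S\subset\mathcal V$ is *on top* if all its levels strictly exceed all other levels. Suppose this holds at time $t$, and let $c$ separate the two groups of levels. For $t'\ge t$,
$$\sum_{i\in S}\big(x_i(t')-g_i(c)\big)\le\Phi_c(t')\le\Phi_c(t)=\sum_{i\in S}\big(x_i(t)-g_i(c)\big).$$
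Thus the nonincreasing Lipschitz function $\psi_S(t):=\sup_{t'\ge t}\sum_{i\in S}x_i(t')$ equals $x(S)$ on the open set of times at which $S$ is on top. At these times no flow enters $S$, so its outflow is $-\dot\psi_S$. The total outflow from $S$ at such times is therefore at most one.

Every arc with positive flow leaves some set that is on top. Hence $\int_0^\infty\sum_{i,j}\delta_{ij}\,dt\le2^n$, and $\mathcal L\le2^{n+1}$. The bound on the speed follows from (P3). ∎

### 3) Proof of Lemma 4.6

We prove the upward and downward statements together by induction on $k$. By symmetry, we describe only the upward one. Note that (H2), (C1) and (C2) force $P$ to end above $b$. As its level only decreases, all its new gates lie above $b$.

For $k=0$, make one up-stroke with driver $P$, to a target in $(\max\{a,b-\zeta\},b)$ that is not a gate. No other tank moves, by (H3), and the stroke is allowed, by (H2).

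Now let $k\ge1$.

*Case 1: tank $k$ has no gate in $(a,b)$.* Take a small $\tau>0$, and put $\alpha:=b-2\tau$ and $\beta:=b-\tau$. All sweeps in the following procedure have tolerance $\tau^2$.

1. Make one up-stroke with driver $P$, to a target $a'\in(a,a+\tau)$ that is not a gate.
2. Make an upward $(k-1)$-sweep from $a'$ to $\beta$ with driver $P$.
3. While the mean level of $\{0,\dots,k\}$ is below $\alpha$, repeat the following *round*. Make a downward $(k-1)$-sweep from $\beta-\tau^2$ to $\alpha$ with driver $k$. Then make an upward $(k-1)$-sweep from $\alpha+\tau^2$ to $\beta$ with driver $P$.

Step 1 is allowed as in the case $k=0$, and leaves $\lambda_0,\dots,\lambda_k\le a'$. After every subsequent sweep, tank $k$ is below $\alpha$, because it changes only as the driver of a downward sweep to $\alpha$. Its new gates also lie below $\alpha$. The mass of $\{0,\dots,k,P\}$ is constant, so tank $P$ and its new gates remain above $b$.

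We check the hypotheses of each sweep.

- (H1) follows from the preceding step or sweep.
- For a downward sweep, (H2) is the condition in Step 3. For an upward sweep, it holds because removing tank $k$, which is below $b$, from $\{0,\dots,k,P\}$ leaves a mean level above $b$.
- (H3) holds in Step 2 by assumption. It holds in Step 3 because the hub starts each sweep in $(\alpha,\beta)$, where no tank $i\ge k$ has a gate.

In one round, tank $k$ gains a mass between $W_{k-1}(\tau-2\tau^2)$ and $W_{k-1}\tau$. Hence the procedure stops. At the end, $\lambda_0,\dots,\lambda_{k-1}\in(\alpha,\beta)$ and the mean level of $\{0,\dots,k\}$ is at least $\alpha$. Thus
$$\alpha-\frac{W_{k-1}}{w_k}\tau\le\lambda_k<\alpha.$$
This gives (C2) for small $\tau$, and (C1) holds by construction.

Tank $k$ rises by at least $b-a-O(\tau)$ in Step 3. The number of rounds is therefore at least
$$\frac{w_k\,(b-a-O(\tau))}{W_{k-1}\tau}.$$
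Each round has variation at least $2G_{k-1}\tau(1-O(\tau))$, and Step 2 has variation at least $G_{k-1}(b-a)-O(\tau)$. The total is at least $G_k(b-a)-O(\tau)$, which gives (C3).

*Case 2: tank $k$ has gates in $(a,b)$.* These gates divide $(a,b)$ into finitely many intervals. Apply Case 1 to them in increasing order, with sufficiently small tolerances. Each application gives tank $k$ new gates only below the upper end of the current interval, so later intervals remain free of its gates. By (H2), tank $P$ and its new gates stay above $b$. Hence the hypotheses persist, and the variations add up to give (C3). ∎

### 4) Proof of Lemma 4.7

All asymptotic notation refers to $\epsilon\to0$ with the program fixed, and is uniform over the stated times. By Lemma 4.2 with $c=1$, all levels stay in $[0,1]$. By (7), the valves then hold a mass $O(\epsilon^2)$, so
$$\sum_{i=0}^Kw_i\ell_i(t)=1-o(1). \tag{10}$$

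*Step 1: a gate is respected once its time has passed.* Fix a stroke $r$ and a level $s$, and let $i=P_r$. We claim that, for $t\ge t_r$,
$$\begin{aligned}\ell_0(t)\ge s>c_r&\ \Longrightarrow\ \ell_i(t)\ge c_r-o(1),\\ \ell_0(t)\le s<c_r&\ \Longrightarrow\ \ell_i(t)\le c_r+o(1).\end{aligned} \tag{11}$$

On a tree, the net flow on an edge is the rate of change of the mass on one side of it. By (P1), only one direction carries flow. Lemma 4.2 therefore shows that all flows are $O(\epsilon^{2r+1})$ for $t\ge t_r$.

Fix $\gamma>0$, and suppose that one of $\ell_0,\ell_i$ is at least $c_r+\gamma$ while the other is at most $c_r-\gamma$.

- If $\ell_{i'}\ge c_r$, the valve holds at least $\epsilon^{2r}/2$ above the level $c_r-\epsilon$. Apply (P2) from the valve to the lower node, with $c=c_r-\epsilon$ and $c'=c_r-\gamma/2$.
- If $\ell_{i'}<c_r$, the valve has room for at least $\epsilon^{2r}/2$ below the level $c_r+\epsilon$. Apply (P2) from the higher node to the valve, with $c=c_r+\gamma/2$ and $c'=c_r+\epsilon$.

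For small $\epsilon$, we may take $\mu=\epsilon^{2r}/2$ in both cases. Some node then has outflow at least $\gamma\epsilon^{2r}/8$, a contradiction. Since $\gamma$ was arbitrary, (11) follows.

*Step 2: later gates have no effect yet.* Fix $m\ge1$. From now on, $\underline c_i$ and $\overline c_i$ refer to the gates present after stroke $m$. Fix $s\in(0,1)\setminus\{c_1,\dots,c_m\}$. We claim that, for every tank $i$ and $0\le t'\le t''\le t_m$,
$$\ell_0\le s\text{ on }[t',t'']\ \Longrightarrow\ \ell_i(t'')\le\max\{\ell_i(t'),\underline c_i(s)\}+o(1), \tag{12}$$
$$\ell_0\ge s\text{ on }[t',t'']\ \Longrightarrow\ \ell_i(t'')\ge\min\{\ell_i(t'),\overline c_i(s)\}-o(1). \tag{13}$$

For (12), let $\alpha:=\underline c_i(s)+\epsilon$, and consider
$$[x_i-w_i\alpha]_++[x_{i'}-g_{i'}(s)]_+.$$
Flows lead to lower levels, and $\ell_0\le s$. So this quantity can increase only through flow from $i'$ to $i$ while $\alpha<\ell_i<\ell_{i'}\le s$. By (P1) and (7), that flow is at most $g_{i'}(s)-g_{i'}(\alpha)=O(\epsilon^{2m+2})$. The increase by time $t_m$ is thus $O(\epsilon)$. As the valve term is $O(\epsilon^2)$, this proves (12).

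For (13), let $\beta:=\overline c_i(s)-\epsilon$, and consider
$$[w_i\beta-x_i]_++[g_{i'}(\beta)-x_{i'}]_+.$$
This can increase only through flow from $i'$ to the hub while $s\le\ell_0<\ell_{i'}<\beta$. That flow is at most $g_{i'}(\beta)-g_{i'}(s)=O(\epsilon^{2m+2})$, and (13) follows in the same way.

*Step 3: induction on $m$.* The lemma holds for $m=0$. Assume it for $m-1$. Statements (10)–(13) are symmetric under reversing the order of levels, so we may suppose that stroke $m$ is an up-stroke. Write $\lambda=\lambda^{m-1}$, $\lambda^+=\lambda^m$, $P=P_m$ and $b=\lambda_0^+$. Then $\lambda_0<b<c_m=\lambda_P^+$.

Choose $\gamma>0$ smaller than the distance from $\{\lambda_0,b\}$ to $\{0,1,c_1,\dots,c_m\}$. Let $t^*$ be the first time in $[t_{m-1},t_m]$ at which $\ell_0\notin(\lambda_0-\gamma,b+\gamma)$, or $t_m$ if there is no such time. Apply (13) with $s=\lambda_0-\gamma$, and (12) with $s=b+\gamma$. On $[t_{m-1},t^*]$, we obtain
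$$\lambda_i-o(1)\le\ell_i\le\lambda_i^++o(1)\ \text{ for tanks }i\ne P,\qquad \ell_P\ge\lambda_P^+-o(1). \tag{14}$$

Suppose that $\ell_0(t^*)=b+\gamma$. For a tank $i\ne P$, the level $\underline c_i(b)$ is zero or a gate from an earlier stroke. So (11) gives $\ell_i(t^*)\ge\underline c_i(b)-o(1)$. Together with (14), this shows that every tank has level at least $\lambda_i^+-o(1)$. The total mass is then at least $1+w_0\gamma-o(1)$, which is impossible.

Suppose that $\ell_0(t^*)=\lambda_0-\gamma$. Let $t'\in[t_{m-1},t^*]$ be the last time at which $\ell_0=\lambda_0-\gamma/2$. By (14), every tank has $\ell_i(t')\ge\underline c_i(\lambda_0)-o(1)$. By (12) with $s=\lambda_0$, no tank gains more than $o(1)$ between $t'$ and $t^*$. But the hub loses $w_0\gamma/2$, which contradicts (10).

Hence, for small $\epsilon$, we have $t^*=t_m$ and $\ell_0(t_m)<b+\gamma<c_m$. At time $t_m$, statement (11) also applies to gate $c_m$, and gives $\ell_P(t_m)\le\lambda_P^++o(1)$. With (14), every tank now has level at most $\lambda_i^++o(1)$. By (10), $\ell_0(t_m)\ge b-o(1)$.

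Applying (11) with $s=b-\gamma$, together with (14), gives the matching lower bounds for all tanks. Finally, (10) gives $\ell_0(t_m)\to b$. ∎

### 5) Proof of Theorem 4.8

For large $\theta$, set
$$w_0=\theta,\qquad w_k=\theta^{k+1}-\theta^k\quad(1\le k<K),\qquad w_K=1.$$
Then $W:=W_{K-1}=\theta^K$ and $G_{K-1}=(2\theta-1)^{K-1}$. Start with no gates, and with
$$\lambda_0=\dots=\lambda_{K-1}=a:=W^{-2},\qquad\lambda_K=1-W^{-1}.$$
The total mass is one, and the mean level is $1/(W+1)$. Apply Lemma 4.6 with $k=K-1$, $P=K$, $b=1/(W+2)$ and $\zeta=\theta^{-2}$. The variation $V$ of the resulting program satisfies
$$2w_0V\ge2\theta(2\theta-1)^{K-1}(b-a)-\frac2\theta.$$
The right side tends to $2^K$ as $\theta\to\infty$. Fix $\theta$ such that $2w_0V>2^K-1$, and give the valves the payoffs defined by (7).

Since the total mass is constant, Lemma 4.7 gives, for both SSD and NBRD,
$$\mathcal L\ge\sum_{m=1}^M\|x(t_m)-x(t_{m-1})\|_1\ge2\sum_{m=1}^M|x_0(t_m)-x_0(t_{m-1})|\ \longrightarrow\ 2w_0V$$
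as $\epsilon\to0$. A single sufficiently small $\epsilon$ therefore works for both dynamics. All the numbers $u_j(0)$ are zero, so the Nash equilibrium is unique by Theorem 2.1. ∎
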